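# Tight Bounds for Integer Multiterminal Flows in Planar and Surface-Embedded Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an arc-capacitated digraph and a set of terminals, the *maximum integer multiterminal flow* problem (MaxIMTF) asks for as many flow units as possible between distinct terminals. We determine how far the known flow-cut bounds for this problem can be improved when the digraph is embedded in a fixed surface. If $q$ is the chromatic number of the surface, the worst ratio between a minimum multiterminal cut and a maximum integer multiterminal flow is exactly $4-2/\lceil q/2\rceil$, and so is the integrality gap of the flow relaxation. This number is $3$ for the plane, $10/3$ for the projective plane and the Klein bottle, and $7/2$ for the torus. The upper bound is attained by a polynomial-time algorithm, for any number of terminals. For planar digraphs, we also prove that no polynomial-time algorithm has a ratio below $3$ unless $\mathcal P=\mathcal{NP}$, even with three terminals and unit capacities.

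## 1 Introduction

Between one source and one sink, a maximum integer flow and a minimum cut have the same value. This equality fails with a set $T$ of $k$ *terminals*. Call a *$T$-path* a directed path that joins two distinct terminals and contains no other terminal. A *multiflow* assigns nonnegative amounts to $T$-paths while respecting the capacities. MaxIMTF asks for an integer multiflow of maximum value $\nu$, and we write $\nu^*$ for the fractional optimum. The *minimum multiterminal cut* problem asks for a set of arcs of minimum capacity $\tau$ that meets every $T$-path. Clearly $\nu\le\nu^*\le\tau$.

The undirected version of MaxIMTF is polynomial-time solvable [10]. For digraphs, Garg, Vazirani and Yannakakis [7] compute an integer multiflow and a cut whose values are within a factor $2\log_2k$ of each other. Bentz [2] calls a terminal *lonely* if it lies on a directed cycle containing no other terminal. He improves the factor to $2\log_2(k_L+2)$, where $k_L$ is the number of lonely terminals, and asks about constant ratios and about planar digraphs. The journal version [3] proves that a ratio $2-\epsilon$ is $\mathcal{NP}$-hard to achieve in general digraphs. A theorem of Naves [14] implies that MaxIMTF is $\mathcal{NP}$-hard in planar digraphs, but it gives no constant lower bound on the ratio.

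On the cut side, Naor and Zosin [13] prove that $\tau\le2\nu^*$. Chekuri and Madan [5] simplify the proof and show that the factor $2$ is tight even in planar digraphs. If each terminal is declared a source or a sink at random, one maximum flow has expected value at least $\nu^*/4$. Hence a ratio $4$ and the inequality $\tau\le8\nu$ are easy to obtain, and we take these as the bounds to beat.

The aim of this paper is to find the exact constants for embedded digraphs. For a closed connected surface $\Sigma$, let $q=q(\Sigma)$ be the largest chromatic number of a graph embeddable in $\Sigma$. It equals $4$ for the sphere, $6$ for the Klein bottle, and $\lfloor(7+\sqrt{1+24\gamma})/2\rfloor$ for every other surface of Euler genus $\gamma$. In all cases, $K_q$ embeds in $\Sigma$ [12, 15]. We put
$$\rho(\Sigma)=\frac{q(q-1)}{\lfloor q^2/4\rfloor}=4-\frac{2}{\lceil q/2\rceil}.$$

We first show that, in planar digraphs, MaxIMTF is $\mathcal{NP}$-hard to approximate within any factor below $3$ (Section 2). Then, we give an algorithm that returns an integer multiflow and a cut within a factor $\rho(\Sigma)$ of each other, for digraphs embedded in a fixed surface $\Sigma$ (Section 3). Finally, we construct on every surface instances with $\tau=\nu^*=\rho(\Sigma)\,\nu$ (Section 4). So the worst cut-to-flow ratio and the integrality gap are determined on all surfaces. The best polynomial-time ratio is determined only for the plane.

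Several ingredients come from earlier work. The idea of a relaxed flow whose value pays for a cut without any loss is due to Naor and Zosin [13], and our threshold rounding is in the spirit of [5]. Garg, Kumar and Sebő [6] combine uncrossing with colouring when the supply and demand graphs together are planar. Obtaining directed cuts from colourings is standard (see [1]). Grids and hard two-path instances are used as obstacles in [8, 9]. The main new step in our upper bound is a relaxation that involves only *undirected* paths, and these can be uncrossed until the pairs of terminals they join form a graph on the same surface.

Throughout, $G=(V,A)$ has nonnegative integer capacities $c$. We write $\delta^+(X)$ and $\delta^-(X)$ for the arcs leaving and entering $X$, and $\delta(X)$ for their union. For $S\subseteq T$, let
$$\lambda(S)=\min\{c(\delta^+(X)) : X\cap T=S\}.$$
One maximum flow computation from $S$ to $T\setminus S$ gives an integer multiflow of value $\lambda(S)$.

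## 2 Inapproximability Proof for Planar Digraphs

A *gadget* is a planar digraph $W$ with unit capacities and two special vertices $t$ and $h$. A *round trip* of $W$ is a pair of arc-disjoint paths, one from $t$ to $h$ and one from $h$ to $t$. Given a capacitated digraph $D$, we form $D[W]$ by attaching a copy of $W$ to each vertex $i$ of $D$, identifying $h$ with $i$. The copies $t_i$ of $t$ are the terminals. If $D$ embeds in a surface, so does $D[W]$.

**Lemma 1.** *If $W$ has no round trip, then $\nu(D[W])$ is at most the largest capacity of a cut $\delta^+(X)$ of $D$.*

*Proof.* In an integer multiflow, a path starting at $t_i$ and a path ending at $t_i$ would contain a round trip of the $i$th copy. So, if $X$ is the set of all $i$ such that some path starts at $t_i$, every path uses an arc of $D$ leaving $X$. □

We now encode a formula in a gadget. We start from Planar Monotone 3-SAT, which is $\mathcal{NP}$-complete [4]. In this problem, each clause has only positive or only negative literals, and the formula comes with a crossing-free drawing of the following form. The variables are horizontal segments on the $x$-axis. The clauses are horizontal segments, above the axis if positive and below it if negative. Each occurrence of a variable in a clause is a vertical *leg* joining them. We may assume that each variable occurs with both signs.

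**Ports and selections.** The horizontal lines containing variables or clauses cut the legs into *pieces*. The *groups* are the variables, the clauses, and the points where a line crosses a leg. Each end of a piece is a *port* of the group containing it. For a variable, however, we merge the ends of all pieces above it into one port, and those of all pieces below it into another.

A port is *upward* if its pieces lie above it, and *downward* otherwise. The connected components formed by pieces and ports are called *bundles*. A *selection* picks one port in each group, and never picks both an upward and a downward port of the same bundle.

A selection exists if and only if the formula is satisfiable. Indeed, call a variable false if it picks its upward port, and true otherwise. Along the leg of a false literal, the successive crossing points must pick the port facing the clause, so the clause cannot pick this leg. Conversely, given a satisfying assignment, let each clause pick the leg of a true literal. Let each crossing point pick the port facing the clause on a false leg, and the port facing the variable on a true leg. This is a selection.

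Number the ports $1,\dots,n$ by running through the lines from bottom to top, alternately from left to right and from right to left. Each bundle lies in a strip between two consecutive lines. Call the bundle and its ports *odd* or *even* according to the parity of this strip. The *span* of a bundle is the interval from its first port to its last. Then:

- **(P1)** The ports of each group are consecutive.
- **(P2)** In each bundle, the upward ports precede the downward ports.
- **(P3)** Two bundles of the same parity have disjoint spans, or one lies between two consecutive ports of the other.

The first case of (P3) occurs for bundles in different strips, and the second for bundles in the same strip.

**Boxes.** All vertices of our gadget are *narrow*, except $t$, $h$ and certain vertices called *spots*. A narrow vertex may be used only once, which is enforced by splitting it into an arc. Every arc will run from left to right, so this splitting preserves planarity.

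The left half of a *box* has four *entries* $e_j=(0,j)$, $1\le j\le4$, and two spots $s_1=(3,1)$ and $s_4=(3,4)$. Its other vertices are $x=(1,3)$, $y=(2,2)$, $z=(4,2.5)$, $u_1=(5,1)$ and $u_2=(5,4)$. Its arcs are those of the three pairs of paths below, and their straight-line drawing has no crossing.

| Lower path | Upper path | Common vertex |
|---|---|---|
| $e_2\,y\,s_1\,u_1$ | $e_3\,x\,s_4\,u_2$ | none |
| $e_1\,s_1\,u_1$ | $e_3\,x\,y\,s_1\,z\,u_2$ | $s_1$ |
| $e_2\,x\,s_4\,z\,u_1$ | $e_4\,s_4\,u_2$ | $s_4$ |

The right half is the mirror image, with arcs again directed from left to right. It shares $u_1,u_2$ with the left half and ends in four *exits* $e'_1,\dots,e'_4$. Entries and exits of index $2$ or $3$ are *plain*, and those of index $1$ or $4$ are *far*. The table shows two facts:

- **(B1)** For each far vertex, there are two arc-disjoint paths from entries to exits that use this far vertex and no other, and whose only common vertex is a spot. The ends of one path have indices in $\{1,2\}$, and those of the other have indices in $\{3,4\}$.
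- **(B2)** Each spot has two entering and two leaving arcs, and one of these four arcs is incident with a far vertex.

**The gadget.** Let $m=2n+1$. We draw $W$ on a vertical cylinder divided into $m$ horizontal circular *lanes*, numbered from bottom to top.

For $1\le i<m$, a box $B_i$ lies across lanes $i$ and $i+1$. Its entries and exits of indices $1,2$ are on lane $i$, and those of indices $3,4$ are on lane $i+1$. We also put $B_0=\{t\}$ on lane $1$ and $B_m=\{h\}$ on lane $m$, each of these vertices serving as its own plain entry and plain exit. Port $j$ *owns* $B_{2j-1}$ and $B_{2j}$, and a group owns the boxes of its ports.

Going once around the cylinder, we meet in order:

1. vertices $o_1,\dots,o_m$, one on each lane;
2. the *odd page*;
3. the boxes of odd index, stacked vertically;
4. the *links*;
5. the boxes of even index, stacked vertically;
6. the *even page*.

*Link $l$* joins the boxes $B_{l-1}$ and $B_l$ along lane $l$, from the odd one to the even one. It has an arc from the plain exit to the plain entry. If the two boxes are owned by the same group, it also has an arc from the plain exit to the far entry, and one from the far exit to the plain entry. These arcs do not cross, because one far vertex is above its plain vertex and the other is below.

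An even port $j$ is *represented* by an exit of $B_{2j}$, namely $e'_4$ if the port is upward and $e'_1$ if it is downward. To build the even page, we give each lane a *current vertex*, initially the plain exit of its even box. We then treat the even bundles by increasing length of span.

For a given bundle, let $p$ be the lower lane of the box representing its first port, and $p'$ the upper lane of the box representing its last port. Add a *column* of vertices $w_{p-1},\dots,w_{p'}$, from bottom to top. For $p\le l\le p'$, join the current vertex of lane $l$ to $w_{l-1}$ and $w_l$, and join these two vertices to a new current vertex. If a port of the bundle is represented on lane $l$, join its far exit to $w_l$ if it is upward, and to $w_{l-1}$ if it is downward. By (P3), no earlier column meets the lanes of that box, so no crossing arises.

After the last bundle, join the current vertex of each lane $l$ to $o_l$. The odd page is built as a mirror image, an odd port $j$ being represented by the entry $e_4$ (if upward) or $e_1$ (if downward) of $B_{2j-1}$. The resulting digraph $W$ is planar and has polynomial size. Both $t$ and $h$ have exactly one entering and one leaving arc.

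**Lemma 2.** *$W$ has a round trip if and only if a selection exists.*

*Proof.* Suppose that a selection is given. In each group, the picked port is represented by a far vertex of some box $B$, and we assign this vertex to $B$. To every other box of the group we assign its far vertex on the link leading towards $B$. Each link receives at most one assigned vertex.

Route a cycle $C_l$ along each lane $l$, through the assigned far vertices and otherwise through plain entries and exits. Inside the boxes, use (B1). In the column of a bundle, send every $C_l$ through $w_l$ if no downward port of the bundle is picked, and through $w_{l-1}$ otherwise. In the second case no upward port is picked, so the required arcs exist in both cases.

These cycles are arc-disjoint and share only spots, and $C_l$ meets $C_{l+1}$ for every $l<m$. Their union is connected and Eulerian and contains $t$ and $h$. It therefore contains a round trip.

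Conversely, consider the union of the two paths of a round trip. It is connected and Eulerian. At each spot used twice, pair the lower entering arc with the lower leaving arc, pair the two upper arcs, and pull the pairs apart. We obtain disjoint simple closed curves that always move forward on the cylinder. Each of them therefore winds exactly once. Since each passes through a different $o_l$, there are at most $m$ curves.

Each curve uses exactly one link, and a curve using link $l$ visits only the boxes $B_{l-1}$ and $B_l$. The curve through $t$ uses link $1$, and the curve through $h$ uses link $m$. Curves can touch only at spots. By connectivity, for each $1\le i<m$, a curve using link $i$ touches a curve using link $i+1$ inside $B_i$. Hence there are exactly $m$ curves $C_1,\dots,C_m$, from bottom to top, and $C_l$ uses link $l$. By (B2), a far vertex is used in each of $B_1,\dots,B_{m-1}$.

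By (P1), a group owning $s$ boxes has $s-1$ links between them. Each link carries one curve and has no arc joining two far vertices, so these links account for at most $s-1$ used far vertices. Thus a far vertex representing a port of the group is used, and we pick this port.

It remains to check the bundles. Consider an even bundle with lanes $p,\dots,p'$; the odd case is symmetric. By (P3), the curves passing through its column are exactly those leaving the even boxes on these lanes, namely $C_p,\dots,C_{p'}$. They occupy distinct vertices among $w_{p-1},\dots,w_{p'}$, in this order. So $C_l$ passes through $w_{l-1}$ or $w_l$, and if it passes through $w_l$, then every higher $C_{l'}$ passes through $w_{l'}$.

A picked upward port on lane $l$ is used by the upper curve of its box, which is $C_l$, and sends it through $w_l$. Likewise, a picked downward port on lane $l'$ sends $C_{l'}$ through $w_{l'-1}$. Since $l<l'$ by (P2), these cannot both happen. We have a selection. □

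Now let $D$ be a directed triangle with unit capacities. If $W$ has a round trip, then $D[W]$ contains three arc-disjoint paths, from $t_1$ to $t_2$, from $t_2$ to $t_3$ and from $t_3$ to $t_1$. Otherwise, Lemma 1 gives $\nu\le1$. Hence:

**Theorem 1.** *In planar digraphs with unit capacities and three terminals, it is $\mathcal{NP}$-hard to distinguish $\nu\ge3$ from $\nu\le1$. In particular, unless $\mathcal P=\mathcal{NP}$, MaxIMTF has no polynomial-time approximation algorithm with ratio below $3$ in planar digraphs.*

## 3 An Approximation Algorithm on Surfaces

In this section, $\Sigma$ is fixed and $G$ is given with an embedding in $\Sigma$. We define a number $\sigma$, and we compute both a cut of capacity at most $\sigma$ and an integer multiflow of value at least $\sigma/\rho(\Sigma)$.

For $g\in\mathbb R^A$ and $X\subseteq V$, put $\partial g(X)=g(\delta^+(X))-g(\delta^-(X))$. Note that $\partial g(X)=\sum_{v\in X}\partial g(v)$. Let $\mathcal U$ be the set of *undirected* $T$-paths, that is, the $T$-paths of the multigraph obtained by ignoring the directions of the arcs. Let $\sigma$ be the optimum of the following program, with variables $f\in\mathbb R_{\ge0}^{\mathcal U}$ and $g\in\mathbb R^A$:
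$$\max\sum_{P\in\mathcal U}f_P\quad\text{s.t.}\quad \sum_{P\ni a}f_P+|g(a)|\le c(a)\ \ (a\in A),\qquad \partial g(v)=\partial c(v)\ \ (v\notin T).\tag{R}$$
Thus paths may ignore directions, provided that the unused capacity can carry the imbalance of the non-terminal vertices. The program is feasible (take $f=0$ and $g=c$) and bounded. Writing $g$ as a difference of two nonnegative vectors, we obtain the dual
$$\min\sum_{a=(u,v)\in A}c(a)\bigl(y(a)+\pi(u)-\pi(v)\bigr),\tag{R*}$$
subject to $y(P)\ge1$ for $P\in\mathcal U$, to $y(a)\ge|\pi(u)-\pi(v)|$ for $a=(u,v)\in A$, and to $\pi=0$ on $T$. Both programs have polynomial-size forms, with arc-flow variables and distance variables respectively.

**Lemma 3.** *A multiterminal cut of capacity at most $\sigma$ can be computed in polynomial time.*

*Proof.* Let $(y,\pi)$ be optimal for (R\*). Let $r(v)$ be the minimum of $1/2$ and the undirected $y$-distance from $v$ to $T$. Distinct terminals are at distance at least $1$. So, if $r(v)<1/2$, there is a unique terminal $t(v)$ at distance less than $1/2$ from $v$. Put
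$$\alpha(v)=r(v)-\pi(v),\qquad\beta(v)=1-r(v)-\pi(v)\ \ge\ \alpha(v).$$

Draw $\theta$ uniformly from $(0,1)$. Almost surely it differs from all these numbers. Give $v$ the label $\bot$ if $\theta<\alpha(v)$, the label $\top$ if $\theta>\beta(v)$, and the label $t(v)$ otherwise. Each terminal is its own label.

Cut an arc $(u,v)$ unless $u$ has label $\bot$, or $v$ has label $\top$, or the two labels are equal. A surviving path from a terminal $t$ meets only the labels $t$ and $\top$, so we have a multiterminal cut.

Fix $a=(u,v)$ and put $\Delta=\pi(u)-\pi(v)$ and $\eta=r(v)-r(u)$. Then $|\Delta|\le y(a)$ and $|\eta|\le y(a)$. We claim that $a$ is cut with probability at most $y(a)+\Delta$.

Suppose first that $r(u)+r(v)+y(a)\ge1$. The arc is cut only if $\alpha(u)<\theta<\beta(v)$, and
$$\beta(v)-\alpha(u)=1-r(u)-r(v)+\Delta\le y(a)+\Delta.$$

Suppose now that $r(u)+r(v)+y(a)<1$. Then $r(u),r(v)<1/2$ and $t(u)=t(v)$. The arc is cut only if $\alpha(u)<\theta<\alpha(v)$ or $\beta(u)<\theta<\beta(v)$. The probability of this is at most
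$$\max(0,\Delta+\eta)+\max(0,\Delta-\eta).$$
This sum is one of $0$, $\Delta\pm\eta$ and $2\Delta$, and each of these is at most $y(a)+\Delta$.

The expected capacity of the cut is thus at most $\sigma$. Only $O(|V|)$ different cuts arise as $\theta$ varies, and we return the cheapest. □

The next lemma eliminates the non-terminal vertices of an undirected network without leaving the surface.

**Lemma 4.** *Let $N$ be an undirected graph embedded in $\Sigma$, with terminals $T$ and rational capacities $b$, that carries a fractional multiflow of a given rational value $F$. One can compute in polynomial time a simple graph $H$ on $T$, embedded in $\Sigma$, with edge weights $b_H\ge0$ of total at least $F$, such that*
$$b_H(\delta(X\cap T))\le b(\delta(X))\qquad\text{for all }X\subseteq V(N).$$

*Proof.* We remove the non-terminal vertices one at a time. Before each step and at the end, we delete loops and merge parallel edges, adding their capacities.

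Let $v\notin T$ have neighbours $u_1,\dots,u_d$, in this cyclic order. For $x=(x_{ij})_{i<j}\ge0$, let $N_x$ be the graph $N-v$ with a *new edge* $u_iu_j$ of capacity $x_{ij}$ for each $x_{ij}>0$. Call $x$ *feasible* if $N_x$ carries a multiflow of value $F$ and if, for every $i$, the new edges at $u_i$ have total capacity at most $b(vu_i)$.

The *turn vector* of a multiflow in $N$ records the amount sent along each subpath $u_ivu_j$. The turn vector of a multiflow of value $F$ is feasible. Choose a feasible $x$ minimizing $\sum\kappa_{ij}x_{ij}$, where
$$\kappa_{ij}=d^2+(j-i)(d-j+i).$$

We first show that $x$ is a turn vector. Take a multiflow of value $F$ in $N_x$, reroute the new edges through $v$, and shorten the resulting walks to paths. This gives a multiflow of value $F$ in $N$. Since $d^2<\kappa_{ij}<2d^2$, one turn is cheaper than any two. By optimality, no path used two new edges. So the resulting turn vector is at most $x$ in each coordinate, and hence equal to $x$.

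Next, suppose that $x_{i_1i_3}>0$ and $x_{i_2i_4}>0$ for some $i_1<i_2<i_3<i_4$. Take two flow paths making these turns and cut them at $v$. For $j=1,\dots,4$, let $s_j$ be the terminal at the end of the half containing $u_{i_j}$. Then $s_1\ne s_3$ and $s_2\ne s_4$.

The four halves can be rejoined as $\{12,34\}$ or as $\{14,23\}$. If both ways produced a walk with equal ends, we would have
$$(s_1=s_2\text{ or }s_3=s_4)\quad\text{and}\quad(s_1=s_4\text{ or }s_2=s_3).$$
Each of the four combinations gives $s_1=s_3$ or $s_2=s_4$, which is impossible. So one of the two ways yields two walks with distinct ends, and we shorten them to $T$-paths.

Put $n_1=i_2-i_1$, $n_2=i_3-i_2$, $n_3=i_4-i_3$ and $n_4=d-i_4+i_1$. The first way lowers the total cost of the two turns by $2n_2n_4$, and the second by $2n_1n_3$. Shortening can only remove a turn. Moving a little flow to the two new paths therefore contradicts the optimality of $x$.

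It follows that the new edges can be drawn without crossings in a thin disc around the star of $v$. We replace $N$ by $N_x$. For every $X$, the cut defined by $X\setminus\{v\}$ in $N_x$ has capacity at most that of the cut defined by $X$ in $N$. Indeed, a new edge crossing the cut has an end $u_i$ on the side opposite to $v$, and we charge it to the edge $vu_i$.

When only terminals remain, every $T$-path is a single edge, so the total capacity is at least $F$. This graph is $H$.

Each step solves a linear program of polynomial size whose constraint matrix has entries $0,\pm1$. If we take basic solutions, each step multiplies the common denominator of the data by an integer with polynomially many bits in $|V(N)|$. The total capacity never increases, so the whole computation is polynomial. □

Let $(f,g)$ be optimal for (R). We apply Lemma 4 to the underlying undirected graph of $G$, with $b(a)=\sum_{P\ni a}f_P$ and $F=\sigma$. Although $f$ ignores directions, the cuts of the resulting graph $H$ give lower bounds on directed flows.

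**Lemma 5.** *For every $S\subseteq T$, we have $\lambda(S)+\lambda(T\setminus S)\ge b_H(\delta(S))$.*

*Proof.* Let $X\cap T=S$. The capacity constraints of (R) give
$$c(\delta(X))\ge b(\delta(X))+\sum_{a\in\delta(X)}|g(a)|\ge b_H(\delta(S))-\partial g(X).$$
Since $\partial(c-g)$ vanishes on the non-terminal vertices,
$$2c(\delta^+(X))=c(\delta(X))+\partial c(X)\ge b_H(\delta(S))+\partial(c-g)(S).$$
Minimize over $X$, and add the same inequality for $T\setminus S$. The last terms cancel, because $\partial(c-g)(T)=\partial(c-g)(V)=0$. □

We now colour $H$ properly with $q=q(\Sigma)$ colours, which takes polynomial time. On the sphere, we use the four-colouring algorithm of [16]. On the Klein bottle, repeatedly deleting vertices of degree at most $5$ leaves a $6$-regular graph without $K_7$ (possibly empty), and Brooks' theorem applies [11]. On the other surfaces, every embedded simple graph has a vertex of degree less than $q$ [12], so greedy colouring suffices.

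Consider the sets $S$ that are unions of $\lfloor q/2\rfloor$ colour classes. Each edge of $H$ is cut by a fraction
$$\frac{2\lfloor q/2\rfloor\lceil q/2\rceil}{q(q-1)}=\frac{2}{\rho(\Sigma)}$$
of these choices. The best choice thus has $b_H(\delta(S))\ge2\sigma/\rho(\Sigma)$. By Lemma 5, one of $\lambda(S)$ and $\lambda(T\setminus S)$ is at least $\sigma/\rho(\Sigma)$. Together with Lemma 3, this proves:

**Theorem 2.** *Let $\Sigma$ be a fixed surface. Given a digraph embedded in $\Sigma$, with integer capacities and any number of terminals, one can compute in polynomial time an integer multiflow and a multiterminal cut whose capacity is at most $\rho(\Sigma)$ times the value of the multiflow. In particular, $\tau\le\rho(\Sigma)\,\nu$.*

Since $\rho=3$ for the sphere, Theorems 1 and 2 give:

**Theorem 3.** *Unless $\mathcal P=\mathcal{NP}$, the best ratio of a polynomial-time approximation algorithm for MaxIMTF in planar digraphs is exactly $3$.*

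## 4 Tight Instances on Every Surface

We now show that the inequality of Theorem 2 is best possible, even when $\tau$ is replaced by $\nu^*$. Fix $\Sigma$, let $q=q(\Sigma)$, and let $M$ be a positive integer. Embed $K_q$ in $\Sigma$, and let $D$ be obtained by replacing each edge by two opposite arcs of capacity $M$.

To define the gadget $W$, take a square grid with $2M(q-1)$ rows and as many columns. Direct the rows to the right and the columns downwards. Add an arc from $t$ to the first vertex of each row, and an arc from the last vertex of each row to $h$. Add an arc from $h$ to the first vertex of each column, and an arc from the last vertex of each column to $t$.

With $t$ placed outside the lower left corner and $h$ outside the upper right corner, this digraph is planar. The two arcs entering a grid vertex are consecutive around it, so it stays planar when every grid vertex is split into an arc. All capacities in $W$ are $1$.

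A path from $t$ to $h$ crosses the grid from left to right, and a path from $h$ to $t$ crosses it from top to bottom. They share a grid vertex, and hence an arc. So $W$ has no round trip, and Lemma 1 gives
$$\nu(D[W])\le M\max_{0\le s\le q}s(q-s)=M\lfloor q^2/4\rfloor.$$

On the other hand, we can send $1/2$ along every row and every column of $W$. This routes $M(q-1)$ units from $t$ to $h$ and as many from $h$ to $t$ simultaneously. Using these flows in all copies, we send $M$ units from $t_i$ to $t_j$ through the arc $(i,j)$ of $D$, for every $i\ne j$. Thus $\nu^*\ge Mq(q-1)$. The arcs of $D$ form a multiterminal cut of exactly this capacity, and Theorem 2 shows that the bound on $\nu$ is attained. We obtain:

**Theorem 4.** *For every surface $\Sigma$ and every integer $M\ge1$, there is a digraph embedded in $\Sigma$, with $q=q(\Sigma)$ terminals, such that*
$$\tau=\nu^*=Mq(q-1)\qquad\text{and}\qquad\nu=M\lfloor q^2/4\rfloor.$$
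*Consequently, over all digraphs embeddable in $\Sigma$ with $\nu>0$, the maximum of $\tau/\nu$ and the maximum of $\nu^*/\nu$ are both equal to $4-2/\lceil q/2\rceil$.*

For $M=1$ these instances have unit capacities. Large values of $M$ show that an additive constant does not allow a smaller factor.

In the plane, each of the two bounds $\tau\le2\nu^*$ and $\nu^*\le3\nu$ is best possible, by [5] and Theorem 4. Their product is not: the worst value of $\tau/\nu$ is $3$, rather than $6$.

## 5 Conclusion and Open Problems

For digraphs on a fixed surface, the logarithmic factor of [2, 7] can be replaced by $4-2/\lceil q(\Sigma)/2\rceil$, and no smaller number bounds the ratio of cut to integer flow. In planar digraphs, the value $3$ is also the limit of polynomial-time approximation, unless $\mathcal P=\mathcal{NP}$.

Two questions remain open. First, on the other surfaces our results only place the best approximation ratio between $3$ and $\rho(\Sigma)$: can the integrality gap be beaten there, for instance on the projective plane? Second, the elimination in Lemma 4 relies on an embedding: what is the exact ratio for digraphs whose underlying graph excludes a given complete minor?
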